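\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ran}{\mathrm{Ran}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\tO}{\tilde O}

\begin{document}
\title{Sharp Query Complexity for Reconstructing Weighted Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden hypergraph of constant rank $d$ with $n$ vertices,
$m=n^{\theta}$ edges and arbitrary real weights can be reconstructed
from $O(m)$ non-adaptive additive queries. We ask how many queries
per edge are needed. For every non-integer $0<\theta<d$ we prove that
the randomized query complexity is $(\kappa+o(1))m$, where
$$
\kappa=\max_{u\in\Z,\ 0\le u\le d-\theta}\left(\frac32\right)^{u}
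\max\left\{1,\frac{2(d-u-\theta)}{\theta}\right\}.
$$
For $\theta\ge 40/17$ we prove that the deterministic query
complexity is
$$
(2+o(1))\left(\frac32\right)^{\lfloor d-\theta\rfloor}m,
$$
and for smaller $\theta$ we determine it within a factor of $2$.

For graphs the last formula holds from $\theta=4/3$ on. So graphs with
$m\ge n^{4/3}$ edges can be reconstructed from $(2+o(1))m$ additive
queries, which is optimal even among arbitrary linear measurements.
\end{abstract}

\section{Introduction}
Let $G=(V,E,w)$ be a hidden hypergraph on a known set of $n$
vertices. It has at most $m$ edges, each of size at most a constant
$d$, and each with a nonzero real weight. An additive query is a set
$S\subseteq V$, and its answer is
$$
Q_G(S)=\sum_{e\in E,\ e\subseteq S}w(e).
$$
A non-adaptive algorithm chooses all its queries at once and has to
recover $E$ and $w$ from the answers.

The order of magnitude of the query complexity is known. Following
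work on graphs \cite{GK,CK,BM2}, Bshouty and Mazzawi \cite{BM} showed
that
$$
O\left(\frac{m\log n}{\log m}\right)
$$
queries suffice for every constant rank. When $m=n^\theta$ this is
$O(m)$. A deterministic algorithm that is allowed arbitrary linear
measurements of the weights needs $2m$ of them. So in this range the
whole price of measuring only induced sub-hypergraphs is in the
leading constant. The proof in \cite{BM} loses factors such as $d!$
and $(d+1)^d$, and does not identify this constant.

Sharp constants are known for rank $1$. For unweighted loops the
randomized query complexity is $(2+o(1))m\log(n/m)/\log m$
\cite{Dj,GHKL,FL}. Ferber, Sah, Sawhney and Zhu \cite{FSSZ} found the
threshold for every $s$ columns of a random sign matrix to be linearly
independent, which gives the case $d=1$ of our deterministic upper
bound. For higher rank, Luh \cite{Luh} found the exact number of
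random points of the cube that determine every polynomial of
degree~$d$, with no sparsity assumption. Algorithms with $O(md\log n)$
queries are known for random supports \cite{Kang} and, adaptively, for
weights that do not cancel \cite{EKPR}. We know of no earlier sharp
constant for sparse weighted hypergraphs of any rank $d\ge2$.

Here we show that the randomized query complexity is
$(\kappa_d(\theta)+o(1))m$, where
\begin{equation}\label{kappa}
\kappa_d(\theta)=\max_{u\in\Z,\ 0\le u\le d-\theta}
\left(\frac32\right)^{u}\max\left\{1,\frac{2(d-u-\theta)}{\theta}\right\}.
\end{equation}
The deterministic query complexity is at most twice that. It is
asymptotically equal to twice that whenever
$\kappa_d(\theta)=(3/2)^{\lfloor d-\theta\rfloor}$, which holds for
all $\theta\ge40/17$. In this range the number of queries per edge is
a staircase: it is constant between consecutive integers, and drops by
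a factor of $3/2$ when $\theta$ passes an integer. See
Figure~\ref{table}. One design attains all our upper bounds: every
vertex is put in every query independently with probability $2/3$.

\begin{figure}
\begin{center}
\begin{tabular}{c|c|c|c|}
Rank & $m=n^\theta$ & Randomized & Deterministic\\ \hline
$2$ & $0<\theta<4/3$ & $(4-2\theta)/\theta$ & within a factor of $2$\\
$2$ & $4/3\le\theta<2$ & $1$ & $2$\\ \hline
$3$ & $0<\theta<12/7$ & $(6-2\theta)/\theta$ & within a factor of $2$\\
$3$ & $12/7\le\theta<2$ & $3/2$ & $3$\\
$3$ & $2<\theta<3$ & $1$ & $2$\\ \hline
$d$ & $0<\theta<d$ & $\kappa_d(\theta)$ & within a factor of $2$\\
$d$ & $40/17\le\theta<d$ & $(3/2)^{\lfloor d-\theta\rfloor}$ &
$2(3/2)^{\lfloor d-\theta\rfloor}$\\ \hline
\end{tabular}
\caption{The optimal number of non-adaptive queries per edge, as
$n\to\infty$, for real weights and non-integer $\theta$.}\label{table}
\end{center}
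\end{figure}

The difficulty is in the upper bound, where the union bound over all
hypergraphs cannot lose even a constant factor in the exponent. We
prove that a hypergraph whose answers are concentrated has a short
description, with the exact rate of exchange between the two. The
description is built one rank at a time, using a version of the
inverse Littlewood--Offord theorem in which the target value may be an
arbitrary function of the query.

As in \cite{BM}, we bound only the number of queries and not the
running time. We leave open the deterministic constant for small
$\theta$, and the shape of the transition at an integer $\theta$.

Section~2 sets up the notation and proves the tools. Section~3 states
and proves the two theorems.

\section{Preliminaries}
Let $V=[n]=\{1,\ldots,n\}$, where $n$ is sufficiently large.
Logarithms without a subscript are in base $2$, and $a_+=\max(a,0)$.
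The notation $\tO$ hides powers of $\log n$. We fix a prime $p$ with
$\log p=\log^2n+O(1)$. Thus $\log_np$ tends to infinity and is
$\tO(1)$.

\subsection{Hypergraphs and Polynomials}
We identify a weighted hypergraph with the multilinear polynomial
$$
f(x)=\sum_{e\in E}w(e)x^e,\qquad x^e=\prod_{v\in e}x_v .
$$
A query is then an evaluation at a point of $\{0,1\}^V$. We write
$E(f)$ for the set of edges and $wt(f)=|E(f)|$. The degree of a
\emph{vertex} is the number of edges that contain it. Let $\cP_{d,m}$
be the set of multilinear polynomials over $\Z_p$ of degree at most
$d$ with $wt(f)\le m$. The upper bounds allow the empty edge, and the
lower bounds do not use it.

\subsection{Additive Model}
Let $\Det_d(n,m)$ be the least number of non-adaptive queries that
distinguish all real weighted hypergraphs of rank at most $d$ with at
most $m$ edges. Let $\Ran_d(n,m)$ be the least number of queries of a
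randomized non-adaptive algorithm that, on every such hypergraph,
fails with probability at most $2^{-d}$.

As in \cite{BM} we work over $\Z_p$. The queries and the possible
edges define a $(0,1)$-matrix, and columns of this matrix that are
independent over $\Z_p$ are independent over $\R$. For randomized
algorithms we need a little more.

\begin{lemma}\label{reals}
For every real polynomial $f$ of degree at most $d$ with $wt(f)\le m$
there is a set of at most $m+1$ polynomials in $\cP_{d,m}$ with the
following property. If a set of queries does not distinguish $f$ from
another such real polynomial $f'$, then it does not distinguish some
$g$ in this set from another member of $\cP_{d,m}$.
\end{lemma}
\begin{proof}
Fix a $\Q$-linear map $\psi:\R\to\Q$ that is nonzero on the weights of
$f$. For $j\in\Z$ let $g_j$ be the reduction modulo $p$ of
$\sum p^{-j}\psi(w(e))x^e$, summed over the edges for which
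$\psi(w(e))$ has $p$-adic valuation $j$. There are at most $m+1$
distinct $g_j$, and one of them is $0$.

If $E(f)\subseteq E(f')$, the columns indexed by $E(f')$ are dependent
over $\R$, hence over $\Z_p$, and $g=0$ works. Otherwise, applying
$\psi$ to the coefficients of $f'-f$ gives a nonzero rational
polynomial $\Delta$ that vanishes on the queries. Let $j$ be the least
valuation of its coefficients and $\bar\Delta=p^{-j}\Delta\bmod p$.
Then $g_j+\bar\Delta$ is different from $g_j$, has the same answers,
and has all its edges in $E(f')$.
\end{proof}

\subsection{Distribution}
A random point of a cube always has independent coordinates, each
equal to $1$ with probability $2/3$. A nonzero polynomial $f$ of
degree at most $d$ satisfies
\begin{equation}\label{distance}
\Pr[f(x)\ne0]\ge3^{-d},
\end{equation}
because a maximal edge survives every assignment to the other
variables. Let $\omega=\exp(2\pi i/p)$, and for $a\in\Z_p$ let $\|a\|$
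be the distance from $a/p$ to the nearest integer. Then
\begin{equation}\label{char}
\left|\tfrac13+\tfrac23\omega^a\right|
=\left(1-\tfrac89\sin^2(\pi a/p)\right)^{1/2}\le\exp(-\|a\|^2).
\end{equation}

\subsection{Codes and Rankings}
All codes are binary and prefix-free. The \emph{length} $|f|$ of the
codeword of $f$ is its number of bits divided by $\log n$, so Kraft's
inequality reads $\sum_fn^{-|f|}\le1$. A vertex can be sent with
length $O(1)$, and an edge with its weight in $\Z_p$ with length
$\tO(1)$. We build a codeword as a sequence of messages, where the
code used for each message may depend on the earlier ones.

A \emph{ranking} $r$ on a cube assigns to every point $x$ an ordering
of $\Z_p$, that is, a bijection $r_x:\Z_p\to[p]$. It can be viewed as
a list of guesses for the answer at $x$. The \emph{loss} of $f$ at $x$
is
$$
\ell(f,x)=\log_n r_x(f(x)).
$$
For $Y\subseteq V$ write $x=(y,z)$ with $y\in\{0,1\}^Y$ and
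$z\in\{0,1\}^{V\setminus Y}$. The \emph{local loss} is
$$
\Lambda_Y(f,z)=-\log_n\ \max_{i\in[p],\,c\in\Z_p}\
\Pr_y\left[r_{(y,z)}(f(y,z)+c)=i\right].
$$
Both losses lie in $[0,\log_np]$. Edges of $f$ that are disjoint from
$Y$ do not affect $\Lambda_Y(f,z)$.

\subsection{Preliminary Results}
The first lemma explains the numbers $2/3$ and $3/2$. Here $H$ is the
Shannon entropy, and $H(F(x))$ is taken over $F$ with $x$ fixed.

\begin{lemma}\label{entropy}
Let $E$ be a family of sets of size at most $d$, and let $F$ be a
random polynomial over $\Z_p$ with $E(F)\subseteq E$. Then
$$
H(F)\le(3/2)^d\,|E|\ \Ex_xH(F(x)).
$$
In particular, every $f\ne0$ of degree at most $d$ satisfies
$wt(f)\Pr[f(x)\ne0]\ge(2/3)^d$.
\end{lemma}
\begin{proof}
We use induction on the number of variables. The claim is trivial if
there are none or if $d=0$. Write $F=F_0+x_1F_1$, and let $E_0,E_1$ be
the corresponding families in the other variables $z$. Put
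$e_i=|E_i|$, $c=|E_0\cap E_1|$, $K=(3/2)^d$ and
$$
h_0=\Ex_zH(F_0(z)),\qquad h_1=\Ex_zH(F_0(z)+F_1(z)).
$$
The required bound is $M=K(e_0+e_1)(h_0+2h_1)/3$.

Reveal $F_0$ and then $F_1$. The sets in $E_1$ have size at most
$d-1$, and $H(F_1(z)\mid F_0)\le H(F_0(z)+F_1(z))$. By induction,
$$
H(F)\le K\left(e_0h_0+\tfrac23e_1h_1\right)
=M-\tfrac K3\big(2e_0(h_1-h_0)+e_1h_0\big).
$$
Alternatively, reveal $F_0+F_1$ first. This determines $F$ except for
the coefficients of $F_0$ on $E_0\cap E_1$. In the same way,
$$
H(F)\le K\left((e_0+e_1-c)h_1+\tfrac23ch_0\right)
=M-\tfrac K3\big((e_0+e_1-2c)(h_0-h_1)+ch_1\big).
$$
The first bound suffices if $h_0\le h_1$, and the second if
$h_0\ge h_1$. For the last claim let $F$ be a uniformly random
multiple of $f$.
\end{proof}

Next we need a weak polynomial Littlewood--Offord bound. The proof
uses the decoupling of Costello, Tao and Vu \cite{CTV}.

\begin{lemma}\label{LO}
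Let $d\ge1$ and $\beta>0$ be constants. If a polynomial $f$ over
$\Z_p$ has degree at most $d$ and $\Pr[f(x)=0]\ge\beta$, then some set
of $O(1)$ vertices meets all its edges of size $d$.
\end{lemma}
\begin{proof}
Let $\alpha_d(N)$ be the supremum of $\Pr[f(x)=0]$ over all primes
$p>N$ and all $f$ of degree $d$ with $N$ disjoint edges of size $d$.
It is enough to show that $\alpha_d(N)\to0$. By Fourier inversion,
H\"older's inequality and (\ref{char}),
$$
\alpha_1(N)\le\sup_{p>N}\frac1p\sum_{t\in\Z_p}\exp(-N\|t\|^2)=O(N^{-1/2}).
$$
For $d\ge2$ pick a vertex $v_i$ in each of the disjoint edges $e_i$,
and let $Y=\{v_1,\ldots,v_N\}$. By the Cauchy--Schwarz inequality,
$\Pr[f=0]^2\le\Pr[f(y,z)=f(y',z)]$, where $y'$ is an independent copy
of $y$. As a polynomial in $z$, the difference $f(y,z)-f(y',z)$ has
degree at most $d-1$. Its coefficient at $e_i\setminus\{v_i\}$ is
$L_i(y)-L_i(y')$, where $L_i$ is a linear form that involves
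$y_{v_i}$.

Split $[N]$ into $K$ parts of size at least $\lfloor N/K\rfloor$.
Since $p>N$, some linear combination of the forms in a part involves
all the variables $y_{v_i}$ of that part. So the coefficients of a
part all vanish with probability at most
$\alpha_1(\lfloor N/K\rfloor)$. Hence
$$
\alpha_d(N)^2\le K\alpha_1(\lfloor N/K\rfloor)+\alpha_{d-1}(K).
$$
Let $N\to\infty$ and then $K\to\infty$.
\end{proof}

The following lemma is in the spirit of the list-decoding bounds in
\cite{BL,ABPSS}. We need its factor $1+\tau$ to be close to $1$.

\begin{lemma}\label{junta}
Let $d\ge0$ and $\tau>0$ be constants and let $g:\{0,1\}^V\to\Z_p$ be
any function. For every polynomial $f$ of degree at most $d$ there is
a message of length $O(1)$ that, together with $g$, determines a set
$J$ of $O(1)$ vertices, a set $S\subseteq\{0,1\}^J$ with
$$
\Pr[x_J\in S]\le(1+\tau)\Pr[f(x)\ne g(x)],
$$
and the restriction of $f$ to $x_J=a$ for every $a\notin S$.
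\end{lemma}
\begin{proof}
Let $\beta=\tau/(1+\tau)$. By induction on $d$ we describe a decision
tree of constant depth with some marked leaves. On a marked leaf, $f$
agrees with $g$ with conditional probability less than $\beta$. On
every other leaf the description determines $f$.

If $\Pr[f=g]<\beta$, mark the root. Otherwise take a maximal family
$f_1,f_2,\ldots$ of polynomials of degree at most $d$, fixed in advance
for $g$, with $\Pr[f_i=g]\ge\beta$ and $\Pr[f_i=f_j]<\beta^2/2$ for
$i\ne j$. It has fewer than $N=\lceil2/\beta\rceil$ members by
inclusion--exclusion, since $N\beta-\binom N2\beta^2/2>1$. By
maximality $\Pr[f=f_i]\ge\beta^2/2$ for some $i$, which we send. If
$d=0$ then $f=f_i$. If $d\ge1$, send the set that Lemma~\ref{LO} gives
for $f-f_i$, and branch on its variables. On every branch $f-f_i$ has
degree at most $d-1$, and we continue with the pair $f-f_i$, $g-f_i$.

Let $J$ be the set of variables in the tree and $S$ the set of
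assignments that reach marked leaves. Then
$\Pr[f\ne g]\ge(1-\beta)\Pr[x_J\in S]$.
\end{proof}

A \emph{box} in $\Z_p^Y$ is a product of subsets of $\Z_p$, called its
\emph{sides}. The next lemma is an inverse Littlewood--Offord theorem
with an arbitrary function $g$ in place of a constant. Its use of
large Fourier coefficients, Parseval's identity and the
Cauchy--Davenport theorem follows Hal\'asz \cite{Ha} and Nguyen and Vu
\cite{NV}. The nets and the sampled frequencies are added to handle
$g$.

\begin{lemma}\label{boxes}
Let $Y\subseteq V$, $g:\{0,1\}^Y\to\Z_p$, $L\ge1$ and
$16/p\le\rho\le1$. The vectors $a\in\Z_p^Y$ with
$$
\max_c\Pr_y[\langle a,y\rangle+c=g(y)]\ge\rho
$$
are covered by $2^{\tO(L)}$ boxes whose sides have size at most
$\max\{1,1/(\rho\sqrt L)\}$.
\end{lemma}
\begin{proof}
For $u\in\Z_p^Y$ and $t\in\Z_p$ put $\|u\|^2=\sum_v\|u_v\|^2$ and
$\phi_t(u)=|\Ex_y\,\omega^{\langle u,y\rangle-tg(y)}|$. Let
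$R=\ln(8/\rho^2)=\tO(1)$. For every $t$ fix a maximal subset $U_t$ of
$\{u:\phi_t(u)\ge\rho/2\}$ whose distinct elements satisfy
$\|u-u'\|^2>R$. By (\ref{char}), the functions
$\omega^{\langle u,y\rangle}$ with $u\in U_t$ have pairwise inner
products of modulus at most $\rho^2/8$. Summing them with suitable
phases and using the Cauchy--Schwarz inequality, we get
$$
(|U_t|\rho/2)^2\le|U_t|+|U_t|^2\rho^2/8 .
$$
Thus $|U_t|\le8/\rho^2\le p^2$.

Let $a$ be as in the lemma. By Fourier inversion
$\rho\le\frac1p\sum_t\phi_t(ta)$, so the set
$T_a=\{t:\phi_t(ta)\ge\rho/2\}$ has size at least $\rho p/2$. Put
$b=\lceil16\sqrt L\rceil$, $\eta=1/(10b)$ and
$$
N_a(w)=\Big(\frac1{|T_a|}\sum_{t\in T_a}\|tw\|^2\Big)^{1/2},\qquad
C_a=\{w\in\Z_p:N_a(w)<\eta\}.
$$
We first bound $|C_a|$. If $N_a(w)\le1/10$, then the average of
$\omega^{tw}$ over $t\in T_a$ has real part at least
$1-2\pi^2/100>1/2$. By Parseval's identity there are at most
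$4p/|T_a|\le8/\rho<p$ such $w$. Since $N_a$ is subadditive, they
include all sums of $b$ elements of $C_a$. The Cauchy--Davenport
theorem gives $b(|C_a|-1)<8/\rho$. Therefore
$|C_a|\le\max\{1,1/(\rho\sqrt L)\}$.

Let $K=\lceil9\eta^{-2}\ln p\rceil=\tO(L)$. By the Chernoff bound and
a union bound over $w$, there are $t_1,\ldots,t_K\in T_a$ with
\begin{equation}\label{sample}
\sum_{i=1}^K\|t_iw\|^2\ge K\eta^2/2\qquad\mbox{for all }w\notin C_a .
\end{equation}
Choose $u^{(i)}\in U_{t_i}$ with $\|t_ia-u^{(i)}\|^2\le R$, and call
$(t_i,u^{(i)})_{i\le K}$ the \emph{type} of $a$. There are at most
$p^{3K}$ types. Fix a representative $a^*$ of each type that occurs.
Every $a$ of the same type satisfies
$\sum_i\|t_i(a-a^*)\|^2\le4RK$. By (\ref{sample}) for $a^*$, we have
$a_v\in a^*_v+C_{a^*}$ for all but $8R/\eta^2=\tO(L)$ coordinates $v$.
The type, these coordinates and their values define a box that
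contains $a$.
\end{proof}

We now turn the boxes into predictions by the halving algorithm
\cite{Li}.

\begin{lemma}\label{predict}
Let $r$ be a ranking on $\{0,1\}^Y$ and $1\le L\le n^{O(1)}$. There is
a rule that, for $v\in Y$, maps $(a_u)_{u<v}$ to an ordering of $\Z_p$
and has the following property. Let $a\in\Z_p^Y$ and suppose that
$$
\Lambda:=-\log_n\max_{i,c}\Pr_y[r_y(\langle a,y\rangle+c)=i]\le\log_np-1 .
$$
Then for all but $\tO(L)$ vertices $v$, the position of $a_v$ in its
ordering is at most $\max\{1,n^\Lambda/\sqrt L\}$.
\end{lemma}
\begin{proof}
Let $j_0=\lceil\frac12\log L\rceil+3$. For each integer
$j_0\le j\le\log p-4$, apply Lemma~\ref{boxes} to each of the $p$
functions $y\mapsto r_y^{-1}(i)$, with $\rho=2^{-j}$ and with
$4^{j_0}$ in place of $L$. This gives a family $\mathcal B_j$ of
$2^{\tO(L)}$ boxes with sides of size at most $2^{j-j_0}$.

At the vertex $v$, consider the boxes of $\mathcal B_j$ that are
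consistent with $(a_u)_{u<v}$. Let $I_j$ be the set of values that lie
in the $v$th side of more than half of them. Then
$|I_j|<2^{j-j_0+1}$. The ordering lists $I_{j_0},I_{j_0+1},\ldots$
without repetitions, and then the remaining values.

Take $j=\max\{j_0,\lceil\Lambda\log n\rceil\}$. Some box of
$\mathcal B_j$ contains $a$. Whenever $a_v\notin I_j$, at least half
of the consistent boxes become inconsistent, so this happens $\tO(L)$
times. At every other vertex the position of $a_v$ is $1$ if $j=j_0$,
and at most $2^{j-j_0+2}\le n^\Lambda/\sqrt L$ if $j>j_0$.
\end{proof}

\section{Reconstructing Hypergraphs}
Fix $d\ge1$ and $0<\theta<d$, and let $m=n^{\theta+o(1)}$. If $\theta$
is an integer, assume also that $m=o(n^\theta)$; only the lower bounds
use this. Let $\kappa=\kappa_d(\theta)$ be as in (\ref{kappa}).

\begin{theorem}\label{Th1}
$\Ran_d(n,m)=(\kappa+o(1))m$. The upper bound holds with failure
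probability $o(1)$.
\end{theorem}

\begin{theorem}\label{Th2}
We have
$$
\max\left\{\kappa,\ 2(3/2)^{\lfloor d-\theta\rfloor}\right\}-o(1)
\le\frac{\Det_d(n,m)}{m}\le2\kappa+o(1).
$$
In particular,
$$
\Det_d(n,m)=(2+o(1))(3/2)^{\lfloor d-\theta\rfloor}m
$$
if $\theta\ge40/17$, or $d=3$ and $\theta\ge12/7$, or $d=2$ and
$\theta\ge4/3$.
\end{theorem}

To deduce the second part of Theorem~\ref{Th2} from the first, put
$j=\lceil\theta\rceil$ and $u=d-j-i$ in (\ref{kappa}). We get
$\kappa=(3/2)^{d-j}$ exactly when
$$
2(j+i-\theta)(2/3)^i\le\theta\qquad\mbox{for all }0\le i\le d-j .
$$
The left side is at most $2(i+1)(2/3)^i\le8/3$, so this holds for
$\theta>3$. For $j=3$ the strongest condition is that of $i=2$, which
is $\theta\ge40/17$. For $j=2$ the conditions of $i=0$ and $i=1$ are
$\theta\ge4/3$ and $\theta\ge12/7$. For $d=j=3$ the only condition is
$\theta\ge2$.

\subsection{The Lower Bounds}
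Fix an integer $0\le u\le d-\theta$ and a set $U$ of $u$ vertices, and
let $t=d-u$. For $R\subseteq U$ put
$$
\chi_R=\prod_{v\in U\setminus R}x_v\prod_{v\in R}(1-x_v),\qquad
m_R=\lfloor m/2^{|R|}\rfloor .
$$
Such products are a standard obstacle in testing sparse polynomials
for zero \cite{CDGK}. If $h$ is a $t$-uniform weighted hypergraph on
$V\setminus U$ with at most $m_R$ edges, then $\chi_Rh$ has rank at
most $d$ and at most $m$ edges. Given $k$ queries, let $k_R$ be the
number of those with $\chi_R(x)=1$. All the others return $0$ on
$\chi_Rh$. We have
\begin{equation}\label{patterns}
\sum_Rk_R=k,\qquad\sum_Rm_R=(3/2)^um-O(1).
\end{equation}

The set $V\setminus U$ has at least $2m$ subsets of size $t$. If
$k_R<2m_R$, then a nonzero polynomial supported on $2m_R$ of them
vanishes on these $k_R$ queries. Splitting it into two halves gives
two hypergraphs with the same answers. So
$\Det_d(n,m)\ge2(3/2)^um-O(1)$.

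For randomized algorithms let $c\in\{1,2(t-\theta)/\theta\}$ be
positive, and fix $\varepsilon>0$. We give a distribution on $h$ such
that any $k_R\le(1-\varepsilon)cm_R$ fixed queries identify $h$ with
probability $o(1)$.

For $c=1$, fix $m_R$ edges and choose their weights uniformly from
$[K]$, where $K=n(m+1)^m$. There are $K^{m_R}$ hypergraphs and at most
$(mK+1)^{m_R-1}\le K^{m_R}/n$ vectors of answers.

For $c=2(t-\theta)/\theta$ we use the classical counting argument for
coin weighing \cite{ER,Dj}. Let $h$ be a uniformly random unweighted
$t$-uniform hypergraph with $m_R$ edges. There are
$n^{(t-\theta+o(1))m_R}$ of them. Every answer is hypergeometric with
variance at most $m$. So with probability $1-o(1)$ the vector of
answers is within $\ell_1$-distance $k_R\sqrt m\log n$ of its mean.
This ball contains at most
$n^{(\theta/2+o(1))k_R}\le n^{((1-\varepsilon)(t-\theta)+o(1))m_R}$
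integer points, as required.

Suppose now that $k\le(1-2\varepsilon)c(3/2)^um$. Choose $R$ uniformly
and then $h$ as above. By (\ref{patterns}), for every outcome of the
coins of the algorithm some $R$ has $k_R\le(1-\varepsilon)cm_R$. So
the algorithm fails with probability at least $2^{-u}-o(1)>2^{-d}$.
This proves $\Det_d(n,m)\ge\Ran_d(n,m)\ge(\kappa-o(1))m$.

\subsection{The Upper Bounds}
Both upper bounds follow from one statement over $\Z_p$.

\begin{lemma}\label{random}
Let $s=n^{\theta+o(1)}$, let $\varepsilon>0$ be a constant and let
$k=\lceil(\kappa+\varepsilon)s\rceil$. Let $g$ be a polynomial over
$\Z_p$ of degree at most $d$, and choose $k$ independent random
points. With probability $1-\exp(-n^{\Omega(1)})$, uniformly in $g$,
no $f\in\cP_{d,s}\setminus\{g\}$ agrees with $g$ at all of them.
\end{lemma}

For $s=2m$ and $g=0$ the lemma gives queries for which every $2m$
columns are independent over $\Z_p$, and hence over $\R$. This proves
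the upper bound of Theorem~\ref{Th2}. For $s=m$, a union bound over
the polynomials of Lemma~\ref{reals} proves the upper bound of
Theorem~\ref{Th1}.

We derive Lemma~\ref{random} from a coding lemma. For $\lambda>0$ and
$\gamma\ge0$ define
$$
A=(3/2)^{\lfloor\lambda\rfloor},\qquad
B=\max_{u\in\Z,\ u\ge0}(3/2)^u(\lambda-u),
$$
$$
\Phi_\gamma(\ell)=
\begin{cases}0&\ell\le\gamma,\\ A(\ell-\gamma)+B&\ell>\gamma.\end{cases}
$$
The term $B$ will pay for the location of an edge, and the term
$A(\ell-\gamma)$ for its weight.

\begin{lemma}\label{code}
For all constants $d\ge0$, $\lambda>0$ and $0<\varepsilon<1$ there are
$\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$,
$\gamma\ge0$, let $m$ be a real number with
$$
m\ge n^{\varepsilon}\max\{n^{d-\lambda},n^{2\gamma}\},
$$
and let $r$ be a ranking on $\{0,1\}^V$.
\begin{itemize}
\item[(a)] There are a code for $\cP_{d,m}$ and a family $\mathcal Y$
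of at most $2^{mn^{-\delta}}$ subsets of $V$ such that, for every $f$,
some $Y\in\mathcal Y$ meets at most $mn^{-\delta}$ edges of $f$ and
satisfies
$$
|f|\le(1+\varepsilon)m\,\Ex_z\Phi_\gamma(\Lambda_Y(f,z))+mn^{-\delta}.
$$
\item[(b)] There is a code for $\cP_{d,m}$ with
$$
|f|\le(1+\varepsilon)m\,\Ex_x\Phi_\gamma(\ell(f,x))+mn^{-\delta}.
$$
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{random}]
Let $r_x(w)$ be the position of $w-g(x)$ in a fixed ordering of
$\Z_p$. Then
\begin{equation}\label{agree}
\Pr_y[f(y,z)=g(y,z)]\le n^{-\Lambda_Y(f,z)}.
\end{equation}
For a small constant $\eta>0$, apply Lemma~\ref{code}(a) to
$\cP_{d,s}$ with $\lambda=d-\theta+2\eta$, $\gamma=\theta/2-\eta$, and
$\eta$ in place of $\varepsilon$. We may assume that $\delta<\theta$.
Let $Y_f$ be the set given for $f$, and let
$\mu_f=\Ex_z\Lambda_{Y_f}(f,z)$. For $\ell\ge0$ we have
$\Phi_\gamma(\ell)\le\max\{A,B/\gamma\}\ell$, and
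$\max\{A,B/\gamma\}\to\kappa$ as $\eta\to0$. So for small $\eta$,
\begin{equation}\label{length}
|f|\le(\kappa+\varepsilon/2)s\mu_f+sn^{-\delta}.
\end{equation}

Let $\xi=n^{-\delta/4}$, and let $\mathcal E_f$ be the event that the
average of $\Lambda_{Y_f}(f,\cdot)$ over the $k$ points is at least
$\mu_f-\xi$. This function is determined by $Y_f$ and by the weighted
edges of $f$ that meet $Y_f$. So there are only
$2^{\tO(sn^{-\delta})}$ distinct events $\mathcal E_f$. By Hoeffding's
inequality each fails with probability at most
$\exp(-2k\xi^2/\log_n^2p)$. Hence they all hold with probability
$1-\exp(-n^{\Omega(1)})$.

The event $\mathcal E_f$ depends only on the coordinates outside
$Y_f$. Condition on these and use (\ref{agree}), or alternatively use
(\ref{distance}). For $f\ne g$, the probability that $\mathcal E_f$
holds and $f$ agrees with $g$ at all the points is then at most
$n^{-kM_f}$, where $M_f=\max\{\mu_f-\xi,\ 3^{-d}/\ln n\}$. By
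(\ref{length}),
$$
kM_f\ge\left(\kappa+\frac\varepsilon2\right)s(\mu_f-\xi)
+\frac{\varepsilon s\,3^{-d}}{2\ln n}
\ge|f|+\Omega\left(\frac{s}{\log n}\right).
$$
By Kraft's inequality $\sum_fn^{-kM_f}\le2^{-\Omega(s)}$.
\end{proof}

\subsection{The Code}
It remains to prove Lemma~\ref{code}. All the estimates below are
uniform in $m$, $\gamma$, $r$ and $f$.

\begin{proof}[Proof of Lemma \ref{code}]
We first show that (a) implies (b) for the same $d$. Fix $Y$ and $z$,
and let $\Lambda=\Lambda_Y(f,z)$. Every position has probability at
most $n^{-\Lambda}$ over $y$. So
$\ell(f,(y,z))\ge\Lambda-\varepsilon/4$ with probability at least
$1-n^{-\varepsilon/4}$. Since $\Phi_\gamma$ is nonnegative and
nondecreasing,
$$
\Ex_y\Phi_\gamma(\ell(f,(y,z)))\ge
(1-n^{-\varepsilon/4})\,\Phi_{\gamma+\varepsilon/4}(\Lambda).
$$
Now use (a) with $\varepsilon/2$ and $\gamma+\varepsilon/4$.

We prove (a) by induction on $d$. If $d=0$ or $m>n^{d+1}$, list the
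weighted edges and take $Y=\emptyset$. So let $d\ge1$ and
$m\le n^{d+1}$; in particular $\gamma=O(1)$. Put
$\tau=\varepsilon/(20d)$. Let $\delta'$ be the exponent given by (b)
for the constants $d-1$, $\lambda$ and $\tau$. We may assume that
$\delta'\le\tau$.

We send $f$ in rounds. Let $h$ consist of the edges not yet sent. If
$wt(h)\le mn^{-\tau}$, we list them and stop. Otherwise we choose a
set $Y$ and send all the edges of $h$ that meet $Y$.

\medskip\noindent\textbf{Choosing $Y$.}
Degrees of vertices refer to $h$. Call a vertex \emph{heavy} if its
degree exceeds $mn^{-5\tau}$. There are at most $dn^{5\tau}$ heavy
vertices, and they span $O(n^{\varepsilon/4})=o(wt(h))$ edges. Divide
the other vertices into $O(\log n)$ classes. Class $0$ consists of
those of degree at most $n^{4\tau}$, including the isolated ones.
Class $i\ge1$ consists of those with degree in $(D/(1+\tau),D]$, where
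$D=(1+\tau)^in^{4\tau}$. In some class $X$ the sum of the degrees is
$W_0=\Omega(mn^{-\tau}/\log n)$.

Let $Y=X\cap Z$, where $Z$ is a random set that contains the vertices
pairwise independently, with a common probability
$\rho\in[n^{-\tau},2n^{-\tau}]$. We take $Z$ from a fixed sample space
of size $n^{O(1)}$. Let $W$ be the sum of the degrees in $Y$, and let
$q$ consist of the edges of $h$ with at least two vertices in $Y$.

The variable $W$ has mean $\rho W_0$ and variance at most
$\rho W_0mn^{-5\tau}=o((\rho W_0)^2)$. The mean of $wt(q)$ is at most
$d\rho^2W_0$. The mean number of edges of $f$ that meet $Y$ is at most
$d\rho m$. By the inequalities of Chebyshev and Markov we can fix $Z$
so that $Y$ meets $O(mn^{-\tau})$ edges of $f$ and
\begin{equation}\label{block}
W\ge\rho W_0/2\ge mn^{-3\tau},\qquad wt(q)=O(Wn^{-\tau}).
\end{equation}

Either $X$ or its complement has at most $dmn^{-4\tau}$ vertices. Let
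$\mathcal Y$ be the family of all intersections of such a set with a
set of the sample space. It contains $\emptyset$ and has
$2^{\tO(mn^{-4\tau})}$ members. We send the index of the class, the
set $Y$ and the polynomial $q$. By (\ref{block}) this has length
$\tO(Wn^{-\tau})$.

\medskip\noindent\textbf{Predicting the links.}
Write
$$
h-q=h_0(z)+\sum_{v\in Y}y_vh_v(z).
$$
The round has to send the polynomials $h_v$, $v\in Y$, which have
degree at most $d-1$. The decoder knows $f-h+q$, and hence the ranking
$r'_x(w)=r_x(w+(f-h+q)(x))$. For every $z$ apply Lemma~\ref{predict}
to the ranking $r'_{(\cdot,z)}$ and the vector $a=(h_v(z))_{v\in Y}$,
with a parameter $L$ chosen below. The number $\Lambda$ of that lemma
is exactly $\Lambda(z):=\Lambda_Y(f,z)$, because $h_0(z)$ is absorbed
by the constant $c$.

We obtain for every $v\in Y$ a ranking on the points $z$, which the
decoder knows once it knows $h_u$ for all $u<v$ in $Y$. Let
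$\ell_v(z)$ be the loss of $h_v$ in this ranking. For every $z$ with
$\Lambda(z)\le\log_np-1$, all but $\tO(L)$ \emph{exceptional} vertices
$v$ satisfy
\begin{equation}\label{gain}
\ell_v(z)\le\left(\Lambda(z)-\tfrac12\log_nL\right)_+ .
\end{equation}
For the other $z$ no vertex is called exceptional, and we use
\begin{equation}\label{full}
\ell_v(z)\le\log_np<\Lambda(z)+1 ,
\end{equation}
together with $\log_np\to\infty$. We will send the polynomials $h_v$
with total length at most
\begin{equation}\label{round}
(1+3\tau)\,W\,\Ex_z\Phi_\gamma(\Lambda(z))+\tO(Wn^{-\delta'}).
\end{equation}

\medskip\noindent\textbf{Case 1}: $X$ is a class $i\ge1$.
Here $W\le|Y|D\le(1+\tau)W$. Since $Y$ has no heavy vertex,
$|Y|\ge n^{2\tau}$. Put
$$
L=|Y|n^{-\tau},\qquad\gamma'=\left(\gamma-\tfrac12\log_nL\right)_+ .
$$
By (\ref{block}), $D\ge mn^{-1-3\tau}$ and $D\ge mn^{-4\tau}/L$. Also
$D\ge n^{4\tau}$. Therefore
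$$
D\ge n^{\tau}\max\{n^{d-1-\lambda},n^{2\gamma'}\}.
$$
So we can send the polynomials $h_v\in\cP_{d-1,D}$ in increasing order
of $v$, using (b) for degree $d-1$ with $\gamma'$ and with the ranking
of $v$, which ignores the coordinates in $Y$. The total length is at
most
$$
(1+\tau)D\ \Ex_z\sum_{v\in Y}\Phi_{\gamma'}(\ell_v(z))+|Y|Dn^{-\delta'} .
$$
By (\ref{gain}) and (\ref{full}),
$\Phi_{\gamma'}(\ell_v(z))\le(1+o(1))\Phi_\gamma(\Lambda(z))$ unless
$v$ is exceptional for $z$. The exceptional terms contribute
$\tO(DL)=\tO(Wn^{-\tau})$. This gives (\ref{round}).

\medskip\noindent\textbf{Case 2}: $X$ is class $0$.
Here the decoder does not know which $h_v$ are nonzero. Since
$W\le n^{1+4\tau}$, we have
$n^{d-\lambda+\varepsilon}\le m\le n^{1+7\tau}$. Hence $\lambda>d-1$
and $A\ge(3/2)^{d-1}$. Put
$$
L=n^{2\gamma}\le Wn^{-17\tau},\qquad\sigma=\Pr_z[\Lambda(z)>\gamma].
$$
Split $Y$ into $O(Wn^{-5\tau})$ consecutive intervals $I$ so that each
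polynomial $P_I=\sum_{v\in I}y_vh_v(z)$ has $m_I\le2n^{5\tau}$ edges,
and send the endpoints. The intervals are processed in increasing
order.

On reaching $I$, the decoder forms the guess
$g_I(y,z)=\sum_{v\in I}y_vb_v(z)$. Here $b_v(z)$ is the first element
of the ordering that Lemma~\ref{predict} gives when it is fed the true
values $h_u(z)$ for the earlier intervals and the guesses $b_u(z)$ for
the earlier vertices of $I$. If $\Lambda(z)\le\gamma$ and $I$ has no
exceptional vertex for $z$, then all these guesses are right, by
(\ref{gain}) and induction on $v$. So the numbers
$\varepsilon_I=\Pr[P_I\ne g_I]$ satisfy
\begin{equation}\label{errors}
\sum_Im_I\varepsilon_I\le W\sigma+\tO(Ln^{5\tau})=W\sigma+\tO(Wn^{-\tau}).
\end{equation}
If $\varepsilon_I<3^{-d}/2$, we say so with one bit, and the decoder
recovers $P_I$ from $g_I$ by (\ref{distance}). Call the other
intervals \emph{hard}. For a hard interval we send first the edges and
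then their weights.

\emph{The edges.} Send the message of Lemma~\ref{junta} for $P_I$ and
$g_I$. It gives $J$ and $S$. Write
$$
P_I=\sum_{T\subseteq V\setminus J}x^TP_{I,T}(x_J).
$$
Call $T$ \emph{hidden} if $P_{I,T}$ is nonzero but vanishes outside
$S$. The decoder already knows all the other $T$ with $P_{I,T}\ne0$.
Applying the last claim of Lemma~\ref{entropy} to each hidden
$P_{I,T}$, we get
\begin{equation}\label{hidden}
\sum_{T\ \mathrm{hidden}}(2/3)^{d-|T|}\le m_I\Pr[x_J\in S]
\le(1+\tau)m_I\varepsilon_I .
\end{equation}
A hidden set that is disjoint from $I$ comes from an edge through a
vertex of $I\cap J$. There are $O(n^{4\tau})$ such sets, and we list
them. Over all the intervals this has length $O(Wn^{-\tau})$.

The remaining hidden sets of all the hard intervals are sent together,
as one unordered family, before the first interval is processed. Each
of them meets exactly one interval, so the decoder can tell where it
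belongs. Suppose that $N_t$ of them have size $t$. If
$N_t\le Wn^{-\tau}$, they take length $O(Wn^{-\tau})$. Otherwise
$N_t\ge mn^{-4\tau}\ge3n^{d-\lambda}$, and they take length at most
$O(1)$ plus
$$
N_t\log_n\frac{3n^t}{N_t}\le N_t\big(\lambda-(d-t)\big)
\le N_t\,B\,(2/3)^{d-t}.
$$
By (\ref{hidden}) and (\ref{errors}), the whole family has length at
most
\begin{equation}\label{edges}
(1+\tau)BW\sigma+\tO(Wn^{-\tau}).
\end{equation}
The decoder now knows all $T$ with $P_{I,T}\ne0$. Another $2^{|J|}$
bits for each of them, of total length $o(m_I)$, determine $E(P_I)$.

\emph{The weights.} Go over the vertices $v\in I$ with $h_v\ne0$ in
increasing order. Send the integer
$K=\lceil\log n\cdot\Ex_z\ell_v(z)\rceil$, using $O(\log\log n)$ bits.
Let $\mathcal K$ be the set of polynomials with edges in $E(h_v)$
whose average loss in the ranking of $v$ is at most $K/\log n$. Send
the index of $h_v$ in $\mathcal K$.

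A random position $i\in[p]$ has entropy at most
$\Ex\log i+\log(1+\ln p)$, by comparison with the distribution
proportional to $1/i$. So Lemma~\ref{entropy}, applied to a uniform
element of $\mathcal K$, gives
$$
\log|\mathcal K|\le(3/2)^{d-1}wt(h_v)\big(K+O(\log\log n)\big).
$$
The length for $v$ is therefore at most
$wt(h_v)\,(A\,\Ex_z\ell_v(z)+o(1))$. By (\ref{gain}) and (\ref{full}),
\begin{equation}\label{weights}
\sum_{v\in Y}wt(h_v)\,A\,\Ex_z\ell_v(z)\le
(1+o(1))\,WA\,\Ex_z(\Lambda(z)-\gamma)_++\tO(Ln^{4\tau}).
\end{equation}

The terms not yet counted are $O(1)$ for every interval and $o(m_I)$
for every hard interval. A hard interval has
$\varepsilon_I\ge3^{-d}/2$, so by (\ref{errors}) these terms add up to
$o(W\sigma)+\tO(Wn^{-\tau})$. Finally, $B>0$ and
$$
\Ex_z\Phi_\gamma(\Lambda(z))=A\,\Ex_z(\Lambda(z)-\gamma)_++B\sigma .
$$
Hence (\ref{edges}) and (\ref{weights}) give (\ref{round}).

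\medskip\noindent\textbf{Summing the rounds.}
A round removes at least $W-d\,wt(q)=(1-o(1))W$ edges from $h$. So the
numbers $W$ of all the rounds add up to at most $(1+o(1))m$. The final
list has length $\tO(mn^{-\tau})$. Let $Y$ be the set of a round that
maximizes $\Ex_z\Phi_\gamma(\Lambda_Y(f,z))$, or the empty set if
there was no round. By (\ref{round}),
$$
|f|\le(1+4\tau)\,m\,\Ex_z\Phi_\gamma(\Lambda_Y(f,z))+\tO(mn^{-\delta'}).
$$
This proves (a) with $\delta=\delta'/2$.
\end{proof}

Theorems~\ref{Th1} and~\ref{Th2} are now proved.

\end{document}
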